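# A Capacity Upper Bound for the Average-Power-Constrained Discrete-Time Poisson Channel That Is Tight up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an explicit upper bound $U$ on the capacity $C$, in nats, of the discrete-time Poisson channel with average-power constraint $\mu>0$, dark current $\lambda\ge0$ and no peak-power constraint. For all $\lambda$ and $\mu$, it is strictly smaller than the bound of Cheraghchi and Ribeiro (IEEE Commun. Lett. 2021), and it satisfies $e^U\le e^C+e$ and $U\le KC$ for an absolute constant $K$. Moreover, $U/C\to1$ whenever $C\to0$ or $C\to\infty$, however $\lambda$ and $\mu$ vary. The bound comes from two corrections to the digamma distribution, one by Hermite interpolation and one by pooling its first values into a multiple of the dark-count distribution.

## 1 Introduction

On input $x\ge0$, the discrete-time Poisson (DTP) channel with dark current $\lambda\ge0$ outputs a count $Y$ with distribution $\mathsf{Poi}_{\lambda+x}$, where

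$$\mathsf{Poi}_z(y)=e^{-z}z^y/y!,\qquad y=0,1,2,\dots$$

It is a basic model of optical communication with a photon-counting receiver [Sha90]. We study its capacity under an average-power constraint $\mu>0$,

$$C(\lambda,\mu)=\sup_{X\ge0,\ \mathbb E[X]\le\mu}I(X;Y),$$

for which no formula is known. Upper bounds on this quantity remain valid when a peak-power constraint is added. Our tightness results concern the average-power constraint alone.

Cheraghchi and Ribeiro [CR21] proved that $C(\lambda,\mu)$ is at most

$$U_{\rm CR}(\lambda,\mu)=\ln\left(e^{-\lambda e^\lambda E_1(\lambda)}+\frac1{\sqrt{2e}}\Big(\frac1{\sqrt{1-q}}-1\Big)\right)-\nu\ln q,\tag{1}$$

where $\nu=\lambda+\mu$ and $\frac1{1-q}=1+e^{1+\gamma}\nu+\frac{2-e^{1+\gamma}}{1+\nu}\nu^2$. This bound loses accuracy once the dark current is significant. For fixed $\lambda>0$ it does not vanish as $\mu\to0$. For fixed $\mu$ it grows like $\frac12\ln\lambda$, although capacity is non-increasing in $\lambda$.

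**Our contributions.** We construct an upper bound that is strictly below (1) for every $\lambda\ge0$ and $\mu>0$. We prove that it is tight up to an absolute additive constant and an absolute multiplicative constant over this whole range, and that it is asymptotically exact when the capacity is large or small. The proof yields formulas for the capacity in these two regimes whose error terms are uniform in $\lambda$. To our knowledge, no earlier explicit bound was known to have these properties.

### 1.1 Previous work

**Capacity upper bounds.** The explicit bounds closest to ours come from convex duality [LM03, Che19]. For $\lambda=0$, Cheraghchi and Ribeiro [CR19] improved a bound of Martinez [Mar07] using the digamma distribution of [Che19]. Their result is $U_{\rm CR}(0,\mu)$. They later obtained (1) by lowering the mass of that distribution at zero [CR21].

Sharper information is available in particular limits. For fixed $\lambda$, Lapidoth and Moser [LM09] showed that $C(\lambda,\mu)=\frac12\ln\mu+o(1)$ as $\mu\to\infty$. When $\lambda$ grows in proportion to $\mu$, Brady and Verdú [BV90] gave upper and lower bounds that differ by a constant.

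At low power, Lapidoth, Shapiro, Venkatesan and Wang [LSVW11] showed that $C(c\mu,\mu)\sim\mu\ln(1/\mu)$ for fixed $c\ge0$. Wang and Wornell [WW14] found the second-order term, and in that regime their result is finer than ours. For fixed $\lambda>0$, the capacity was determined within a factor of four in [LSVW11], and Li [Li23] closed the gap by showing that $C(\lambda,\mu)\sim\mu\ln\ln(1/\mu)$. Both works use a test distribution with a head proportional to $\mathsf{Poi}_\lambda$ and a geometric tail. We borrow the idea of a Poisson head from them.

**Other results on the DTP channel.** Optimal inputs are studied in [Sha90, CR19]. Under a peak-power constraint alone and with fixed dark current, Fan et al. [FZGCW26] obtained a complete high-power expansion. Yang and Combes [YC25] expressed the asymptotic capacity of channels with many receivers, including Poisson channels, through a tilted Jeffreys prior. The integral $J$ below is of that type.

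### 1.2 Notation

We write $\mathbb N=\{0,1,\dots\}$ and measure information in nats. The digamma function is $\psi$, the Euler–Mascheroni constant is $\gamma$, and $E_1(z)=\int_1^\infty t^{-1}e^{-zt}\,dt$, with $0\cdot E_1(0)=0$. For a positive sequence $w$, not necessarily normalized, put

$$|w|=\sum_yw(y),\qquad D(P\|w)=\sum_yP(y)\ln\frac{P(y)}{w(y)}.$$

For $\lambda>0$ and $x\ge0$, let

$$\kappa(x)=D(\mathsf{Poi}_{\lambda+x}\|\mathsf{Poi}_\lambda)=(\lambda+x)\ln(1+x/\lambda)-x.$$

Since $\kappa(0)=\kappa'(0)=0$ and $\kappa''(x)=1/(\lambda+x)$,

$$\frac{x^2}{2(\lambda+x)}\le\kappa(x)\le\frac{x^2}{2\lambda}.\tag{2}$$

For $\lambda=0$ we set $\kappa(x)=\infty$ when $x>0$.

### 1.3 Organization

Section 2 states the bound and proves its validity and tightness. Section 3 compares it with earlier bounds.

## 2 The main result

The bound has three parameters: a slope $s>0$, a node $\xi\in(\lambda,\infty]$ and an index $m\in\mathbb N$. Let

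$$f(z)=ze^zE_1(z),\qquad d(0)=1,\qquad d(y)=\frac{e^{y\psi(y)-y}}{y!}\quad(y\ge1).$$

Define a polynomial $p(z)=p_0+p_1z+p_2z^2$ by

$$p(z)=f(\lambda)+\alpha(z-\lambda)-\beta(z-\lambda)^2,$$

where $\alpha=\beta=0$ if $\xi=\infty$, and otherwise

$$\rho=\frac{f(\xi)-f(\lambda)}{\xi-\lambda},\qquad\alpha=2\rho-f'(\xi),\qquad\beta=\frac{\rho-f'(\xi)}{\xi-\lambda}.$$

With $p_y=0$ for $y\ge3$, define the weights

$$w(y)=e^{-s(y-\lambda)}\,d(y)\,e^{-y!\,p_y}.\tag{3}$$

For $\lambda>0$, put

$$\ell(y)=\ln\frac{\mathsf{Poi}_\lambda(y)}{w(y)},\qquad F_k=\sum_{y\le k}\mathsf{Poi}_\lambda(y),\qquad A_k=\frac1{F_k}\sum_{y\le k}\mathsf{Poi}_\lambda(y)\ell(y).$$

Call $m$ *admissible* if $A_m\ge A_k$ for all $k\le m$. For $\lambda=0$, only $m=0$ is admissible, with $F_0=1$ and $A_0=0$.

**Theorem 1.** *Let $\lambda\ge0$ and $\mu>0$. For every $s>0$, every $\xi\in(\lambda,\infty]$ and every admissible $m$,*

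$$C(\lambda,\mu)\le s\mu+\ln Z(s,\xi,m),\qquad Z(s,\xi,m)=F_me^{-A_m}+\sum_{y>m}w(y).\tag{4}$$

Let $U(\lambda,\mu)$ be the infimum of the bound (4) over these parameters. We often abbreviate $C=C(\lambda,\mu)$ and $U=U(\lambda,\mu)$, and we set

$$L=\ln\frac{\sqrt{1+\lambda}}{\mu}.$$

**Theorem 2.** *There is an absolute constant $K$ such that the following hold for all $\lambda\ge0$ and $\mu>0$.*

1. *$U<U_{\rm CR}(\lambda,\mu)$.*
2. *$e^U\le e^C+e$. In particular, $U-C\le\ln(1+e^{1-C})$.*
3. *$U\le KC$, and $U\le(1+K/\sqrt L)\,C$ if $L\ge1$.*

*Moreover, $U/C\to1$ along every sequence of pairs $(\lambda,\mu)$ on which $C\to0$ or $C\to\infty$.*

We have not optimized $K$, and the value given by our proof is very large. Items 2 and 3 follow from two-sided estimates that are of independent interest. With $a=\lambda+\frac1{12}$, define

$$J(s)=\int_0^\infty\frac{e^{-sx}\,dx}{\sqrt{2\pi e(x+a)}}=\frac{e^{sa}\operatorname{erfc}(\sqrt{sa})}{\sqrt{2es}},\qquad B=\min_{s>0}e^{s\mu}J(s).$$

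For $L>0$, let $x_L$ be the positive solution of $\kappa(x)=L$, with $x_L=0$ if $\lambda=0$.

**Theorem 3.** *Let $\lambda\ge0$ and $\mu>0$.*

*(a) We have $B\le e^C\le e^U\le B+e$.*

*(b) There is an absolute constant $L_0$ such that, whenever $L\ge L_0$,*

$$\Big(1-\frac{14}{\sqrt L}\Big)\frac{\mu L}{\max(1,x_L)}\le C\le U\le\Big(1+\frac2{\sqrt L}\Big)\frac{\mu L}{\max(1,x_L)}.$$

*The upper bound holds for all $L\ge2$.*

**Remark 4.** The series in (4) can be replaced by a finite expression. Let $q=e^{-s}$ and $b(y)=\binom{2y}{y}4^{-y}/\sqrt{2e}$. Lemma 6 below and the binomial series give, for $k\ge2$,

$$\sum_{y>k}w(y)<q^{-\lambda}\Big(\frac1{\sqrt{2e(1-q)}}-\sum_{y\le k}b(y)q^y\Big).\tag{5}$$

Section 2.5 also proves the simpler bound $C\le s\mu+\ln(1+J(s))$ for every $s>0$.

We use duality in the following form. Call a positive summable sequence $v$ *$s$-feasible* if $D(\mathsf{Poi}_z\|v)\le s(z-\lambda)$ for all $z\ge\lambda$.

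**Lemma 5** (see [LM03, Che19]). *If $s>0$ and $v$ is $s$-feasible, then $C(\lambda,\mu)\le s\mu+\ln|v|$.*

*Proof.* For any input, $I(X;Y)\le\mathbb E\,D(\mathsf{Poi}_{\lambda+X}\|v/|v|)\le s\,\mathbb E[X]+\ln|v|$. ∎

### 2.1 The digamma distribution

The digamma distribution with parameter $q$ is proportional to $q^yd(y)$. Its basic property [Che19; CR21, Lemma 3], stated without normalization, is

$$D(\mathsf{Poi}_z\|d)=-zE_1(z)=-e^{-z}f(z)\qquad(z\ge0).\tag{6}$$

We also need the standard representation

$$f(z)=\int_0^\infty\frac z{z+t}\,e^{-t}\,dt,\tag{7}$$

which shows that $0\le f<1$, and the following estimates. The second is a termwise form of the normalization estimate in [Che19].

**Lemma 6.** *For every integer $y\ge1$,*

$$d(y)<e^{-1/2}\,\mathsf{Poi}_y(y)<\frac1{\sqrt{2\pi ey}}\qquad\text{and}\qquad d(y)<b(y).$$

*Proof.* The inequality $\psi(y)<\ln y-\frac1{2y}-\frac1{12y^2}+\frac1{120y^4}$ [DLMF, §5.11(ii)] gives

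$$d(y)<e^{-1/2-3/(40y)}\,\mathsf{Poi}_y(y).$$

By [Rob55], $y!=\sqrt{2\pi y}\,(y/e)^ye^{r_y}$ with $\frac1{12y+1}<r_y<\frac1{12y}$. Thus $\mathsf{Poi}_y(y)=e^{-r_y}/\sqrt{2\pi y}$, which proves the first claim. Also $b(y)=e^{r_{2y}-2r_y}/\sqrt{2\pi ey}$, so

$$\ln\frac{d(y)}{b(y)}<-\frac3{40y}+\frac1{12y}-\frac1{25y}<0.\qquad∎$$

### 2.2 The interpolated digamma distribution

The last factor in (3) exploits the slack $e^{-z}f(z)$ in (6). In [CR21] this is done with the constant polynomial $f(\lambda)$. We use a one-sided Hermite interpolant, as in the classical analysis of Gauss–Radau quadrature.

**Lemma 7.** *The sequence $w$ is $s$-feasible, and $D(\mathsf{Poi}_\lambda\|w)=0$.*

*Proof.* Since $\sum_y\mathsf{Poi}_z(y)\,y!\,p_y=e^{-z}p(z)$, identity (6) gives

$$D(\mathsf{Poi}_z\|w)=s(z-\lambda)-e^{-z}\big(f(z)-p(z)\big).$$

As $p(\lambda)=f(\lambda)$, it remains to show that $p\le f$ on $[\lambda,\infty)$. For $\xi=\infty$ this holds because $f$ is increasing by (7).

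For finite $\xi$, the polynomial $p$ is the one of degree at most two that matches $f(\lambda)$, $f(\xi)$ and $f'(\xi)$. For $t>0$, the corresponding interpolant of $z/(z+t)$ is

$$\frac z{z+t}-\frac{t\,(z-\lambda)(z-\xi)^2}{(t+\lambda)(t+\xi)^2(z+t)}.$$

Indeed, the pole at $z=-t$ cancels, leaving a polynomial of degree at most two, and the subtracted term vanishes at $\lambda$ and doubly at $\xi$. This interpolant is at most $z/(z+t)$ for $z\ge\lambda$. Interpolation is linear, so integrating against $e^{-t}\,dt$ gives $p(z)\le f(z)$. ∎

### 2.3 The pooled digamma distribution

When $\lambda$ is large, $w$ spends much of its mass on counts that no input is likely to produce. For $\lambda>0$ we therefore define

$$\widetilde w(y)=\begin{cases}e^{-A_m}\,\mathsf{Poi}_\lambda(y),&y\le m,\\ w(y),&y>m.\end{cases}$$

This replaces $\ell(0),\dots,\ell(m)$ by their weighted average, which is the pooling step of isotonic regression [ABERS55]. Feasibility is preserved because the Poisson family has a monotone likelihood ratio.

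**Lemma 8.** *If $m$ is admissible, then $\widetilde w$ is $s$-feasible. Moreover $|\widetilde w|\le|w|$, with strict inequality unless $\ell$ is constant on $\{0,\dots,m\}$.*

*Proof.* Fix $z\ge\lambda$. The ratio $r(y)=\mathsf{Poi}_z(y)/\mathsf{Poi}_\lambda(y)=e^{\lambda-z}(z/\lambda)^y$ is non-decreasing in $y$. For $k\le m$, let

$$S_k=\sum_{y\le k}\mathsf{Poi}_\lambda(y)\big(\ell(y)-A_m\big)=F_k(A_k-A_m).$$

Admissibility gives $S_k\le0$, and $S_m=0$. Summation by parts yields

$$D(\mathsf{Poi}_z\|w)-D(\mathsf{Poi}_z\|\widetilde w)=\sum_{y\le m}r(y)\mathsf{Poi}_\lambda(y)\big(\ell(y)-A_m\big)=\sum_{k<m}S_k\big(r(k)-r(k+1)\big)\ge0.$$

Feasibility now follows from Lemma 7. The second claim is Jensen's inequality:

$$F_me^{-A_m}\le\sum_{y\le m}\mathsf{Poi}_\lambda(y)e^{-\ell(y)}=\sum_{y\le m}w(y).\qquad∎$$

### 2.4 Proof of Theorem 1

If $\lambda>0$, then $Z(s,\xi,m)=|\widetilde w|$, and Lemmas 5 and 8 give (4). If $\lambda=0$, then $w(0)=1$ and $Z(s,\xi,0)=|w|$, so Lemmas 5 and 7 apply. ∎

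### 2.5 Proof of Theorem 3(a)

Both parts of Theorem 3 rest on the next lemma. It shows that, after pooling, the total weight exceeds one only through counts well above $\lambda$.

**Lemma 9.** *For $s>0$, let*

$$T=\{y\in\mathbb N:\ y>\lambda,\ \ \kappa(y-\lambda)>s(y-\lambda)+\tfrac12\},\qquad\Sigma(s)=\sum_{y\in T}\frac{e^{-s(y-\lambda)}}{\sqrt{2\pi ey}}.$$

*Then $U\le s\mu+\ln(1+\Sigma(s))$.*

*Proof.* Take $\xi=\infty$. For $\lambda=0$ the claim follows from Lemma 6, so assume $\lambda>0$.

We have $\ell(y)=(\text{affine function of }y)-g(y)$, where $g(0)=-f(\lambda)$ and $g(y)=y\psi(y)$ for $y\ge1$. The increments of $g$ are

$$g(1)-g(0)=\psi(1)+f(\lambda),\qquad g(y+1)-g(y)=\psi(y+1)+1\quad(y\ge1).$$

They increase to infinity, so $\ell$ is concave and tends to $-\infty$. Extend $\ell$ to $[0,\infty)$ by linear interpolation. By Lemma 7, $\sum_y\mathsf{Poi}_\lambda(y)\ell(y)=0$. This has two consequences.

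First, Jensen's inequality gives $\ell(\lambda)\ge0$. Second, $A_k$ tends to zero and is positive for large $k$. Hence $A_k$ has a global maximizer $m$, which is admissible and satisfies $A_m>0$.

For this $m$ we have $\ell(m)\ge A_m$. This is an equality if $m=0$. Otherwise it holds because $A_m$ is a strict convex combination of $\ell(m)$ and $A_{m-1}\le A_m$. By concavity, $\ell(y)\ge0$, that is $w(y)\le\mathsf{Poi}_\lambda(y)$, for $m<y\le\lambda$. Therefore

$$Z(s,\infty,m)\le F_m+\sum_{y>m}w(y)\le1+\sum_{y>\lambda}\max\big(0,\,w(y)-\mathsf{Poi}_\lambda(y)\big).$$

For $y>\lambda$ we have $\mathsf{Poi}_\lambda(y)=\mathsf{Poi}_y(y)e^{-\kappa(y-\lambda)}$, while Lemma 6 gives $w(y)<\mathsf{Poi}_y(y)e^{-s(y-\lambda)-1/2}$. So only $y\in T$ contribute to the last sum, and each contributes at most $w(y)\le e^{-s(y-\lambda)}/\sqrt{2\pi ey}$. ∎

**Upper bound.** If $y\in T$, then $y\ge1$, and (2) gives $y-\lambda>\sqrt\lambda$. Hence

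$$y-\lambda\ge\max(1-\lambda,\sqrt\lambda)>0.6,$$

so $y-\frac12>a$. The function $t\mapsto e^{-s(t-\lambda)}/\sqrt{2\pi et}$ is convex, so its value at $y$ is at most its integral over $[y-\frac12,y+\frac12]$. Summing over $T$ gives

$$\Sigma(s)\le\int_a^\infty\frac{e^{-s(t-\lambda)}}{\sqrt{2\pi et}}\,dt\le J(s).$$

Thus

$$e^U\le e^{s\mu}\big(1+J(s)\big)\qquad(s>0).\tag{8}$$

Let $X_s$ have density $e^{-sx}/\big(J(s)\sqrt{2\pi e(x+a)}\big)$ on $[0,\infty)$. Integration by parts gives

$$s\,\mathbb E[X_s]=1-\tfrac12\,\mathbb E\Big[\frac{X_s}{X_s+a}\Big]\in\big(\tfrac12,1\big).$$

By continuity there is an $s$ with $\mathbb E[X_s]=\mu$, and it satisfies $\frac12<s\mu<1$. The convex function $s\mu+\ln J(s)$ has derivative $\mu-\mathbb E[X_s]$, so this $s$ attains the minimum defining $B$. Now (8) gives $e^U\le B+e$.

**Lower bound.** We use the input $X=X_s$ with the same $s$, together with two entropy estimates that are also used in [LM09]. Write $h$ for differential entropy.

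For each $y$, the function $x\mapsto\mathsf{Poi}_{\lambda+x}(y)$ has integral at most one on $[0,\infty)$. Gibbs' inequality therefore gives

$$h(X|Y)\le-\mathbb E\ln\mathsf{Poi}_{\lambda+X}(Y)=H(Y|X).$$

Adding an independent uniform variable on $[0,1]$ to a Poisson variable and comparing with a Gaussian gives $H(\mathsf{Poi}_{\lambda+x})\le\frac12\ln(2\pi e(x+a))$. Consequently

$$C\ge h(X)-\tfrac12\,\mathbb E\ln\big(2\pi e(X+a)\big)=s\mu+\ln J(s)=\ln B.\qquad∎$$

### 2.6 Proof of Theorem 3(b)

Throughout this section, $s=L/\max(1,x_L)$. For $\lambda>0$, put

$$\tau(x)=\ln(1+x/\lambda),\qquad\sigma(x)=\frac{\kappa(x)}x=\int_0^1\ln(1+tx/\lambda)\,dt.$$

The function $\sigma$ is increasing and concave, with $\sigma(0)=0$. We use two further facts:

$$x\sigma'(x)=\tau(x)-\sigma(x)=1-\frac\lambda x\,\tau(x)\in[0,1],\tag{9}$$

$$(\lambda+x)\,\tau(x)^2\le(2+\tau(x))\,\kappa(x).\tag{10}$$

To check (10), write $\kappa(x)=(\lambda+x)(\tau-1+e^{-\tau})$. The inequality becomes $(2+\tau)e^{-\tau}+\tau-2\ge0$. The left side vanishes at $\tau=0$ and has derivative $1-(1+\tau)e^{-\tau}\ge0$.

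By (2), $x_L^2\le2L(\lambda+x_L)$, and hence $x_L\le2L+\sqrt{2L\lambda}$. For $L\ge2$ it follows that

$$s\sqrt{\lambda+x_L}\ge\sqrt{L/2}\quad\text{if }x_L\ge1,\qquad\text{and}\qquad\frac1s\le2+\sqrt\lambda\quad\text{always}.\tag{11}$$

**Upper bound.** Let $L\ge2$. By Lemma 9, it suffices to show that $\Sigma(s)\le2\mu s/\sqrt L$.

Suppose first that $x_L\ge1$, so that $s=\sigma(x_L)$. Every $y\in T$ has $\sigma(y-\lambda)>s$, and thus $y>\lambda+x_L$. We sum a geometric series and use $(1-e^{-s})^{-1}\le1+1/s$. Then (11) and the inequality $3+\sqrt\lambda\le\sqrt{10(1+\lambda)}$ give

$$\Sigma(s)\le\frac{e^{-L}(1+1/s)}{\sqrt{2\pi e(\lambda+x_L)}}\le\frac{e^{-L}\sqrt{10(1+\lambda)}}{\sqrt{2\pi e}}\cdot s\sqrt{\frac2L}=\mu s\sqrt{\frac{10}{\pi eL}}\le\frac{2\mu s}{\sqrt L}.$$

Now suppose that $x_L<1$, so that $s=L$. Either $\lambda=0$ or $\tau(1)\ge\kappa(1)>L$. In both cases $\lambda<1/(e^L-1)$, so $L\lambda\le1$. Therefore

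$$\Sigma(s)\le\frac{e\cdot e^{-L}}{\sqrt{2\pi e}\,(1-e^{-L})}\le e^{-L}\le\mu=\frac{\mu s}L.$$

**Lower bound.** As in [LSVW11, Li23], we use on–off keying. The input equals $x$ with probability $\varepsilon=\mu/x$ and equals zero otherwise. With $z=\lambda+x$ and output distribution $Q=(1-\varepsilon)\mathsf{Poi}_\lambda+\varepsilon\,\mathsf{Poi}_z$, we have

$$C\ge\varepsilon\,D(\mathsf{Poi}_z\|Q),\tag{12}$$

provided that $\varepsilon\le1$. Below, "large $L$" means that $L$ exceeds an absolute constant.

*Case 1: $s\le L^{3/4}$.* Here $\lambda>0$, $x_L\ge L^{1/4}$ and $s=\sigma(x_L)$. Set

$$R=s+3,\qquad\theta=\min\Big(\frac1{\sqrt L},\frac1{4R}\Big),\qquad\eta=2\theta R\le\tfrac12,\qquad x=(1-\eta)x_L.$$

By (2), $x_L^2\ge\max(\sqrt L,2\lambda L)\ge4(1+\lambda)$ for $L\ge64$. Thus $x\ge\sqrt{1+\lambda}$ and $\varepsilon\le e^{-L}$.

Convexity of $\kappa$ and concavity of $\sigma$ give

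$$\kappa(x)\le(1-\eta)L,\qquad\sigma(x)\ge(1-\eta)s,\qquad\kappa(x)\ge(1-\eta)^2L\ge L/4.$$

By (9), we also have $\sigma(x)\ge s+\ln(1-\eta)\ge s-2\eta$. Since $R\min(s,2)\le5s$, the two lower bounds on $\sigma(x)$ yield

$$s-\sigma(x)\le\eta\min(s,2)\le\frac{10s}{\sqrt L}.\tag{13}$$

Write $\tau=\tau(x)$. By (9), $2+\tau\le R$, and so $\theta\tau\le1$. For $Y\sim\mathsf{Poi}_z$, let

$$V=\ln\frac{\mathsf{Poi}_z(Y)}{\mathsf{Poi}_\lambda(Y)}=\tau Y-x.$$

Using $e^t-1-t\le t^2$ on $[0,1]$ and then (10), we get

$$\ln\mathbb E\,e^{\theta V}=\theta\kappa(x)+z(e^{\theta\tau}-1-\theta\tau)\le\theta(1-\eta)L+\theta^2RL=\theta L-\theta^2RL.$$

Now $Q(Y)\le\mathsf{Poi}_\lambda(Y)(1+\varepsilon e^V)$. Also $\ln(1+t)\le t^\theta/\theta$ for $t\ge0$, since $0<\theta\le1$. Hence

$$\kappa(x)-D(\mathsf{Poi}_z\|Q)\le\mathbb E\ln(1+\varepsilon e^V)\le\theta^{-1}\varepsilon^\theta\,\mathbb E\,e^{\theta V}\le\theta^{-1}e^{-\theta^2RL}.$$

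If $\theta=1/\sqrt L$, the right side is at most $\sqrt L$. Otherwise it equals $4Re^{-L/(16R)}$, which is at most $\sqrt L$ for large $L$ because $R\le L^{3/4}+3$. Combining this with (12), (13) and $\kappa(x)\ge L/4$ gives

$$C\ge\mu\,\sigma(x)\Big(1-\frac4{\sqrt L}\Big)\ge\mu s\Big(1-\frac{14}{\sqrt L}\Big).$$

*Case 2: $s>L^{3/4}$.* Let $x^*=\max(1,x_L)=L/s<L^{1/4}$. If $\lambda>0$, then $\tau(x^*)\ge\sigma(x^*)\ge L/x^*=s$. So, whether or not $\lambda$ is positive,

$$\lambda\le\frac{L^{1/4}}{e^s-1}.$$

For large $L$ this gives $\lambda\le1$ and $\mu\le\sqrt2\,e^{-L}$. As $s\le L$, it also gives $\lambda+\mu\le Le^{-s}$.

Take $x=1/L$, so that $\varepsilon=\mu L\le1$. Let $u$ and $v$ be the probabilities of a nonzero count under $\mathsf{Poi}_z$ and $Q$, respectively. Then

$$u\ge1-e^{-1/L}\ge\frac{1-1/L}L,\qquad v\le\lambda+\mu\le Le^{-s}.$$

Data processing and the inequality $(1-u)\ln(1-u)\ge-u$ give

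$$D(\mathsf{Poi}_z\|Q)\ge u\big(\ln(u/v)-1\big)\ge u\,(s-2\ln L-2).$$

Since $s>L^{3/4}$, it follows from (12) that, for large $L$,

$$C\ge\mu\Big(1-\frac1L\Big)(s-2\ln L-2)\ge\mu s\Big(1-\frac{14}{\sqrt L}\Big).\qquad∎$$

### 2.7 Proof of Theorem 2

For Item 1, take $\xi=\infty$, $m=0$ and $s=-\ln q$, with $q$ as in (1). By Lemma 6,

$$Z(s,\infty,0)=q^{-\lambda}\Big(e^{-f(\lambda)}+\sum_{y\ge1}d(y)q^y\Big)<q^{-\lambda}\Big(e^{-f(\lambda)}+\frac1{\sqrt{2e}}\Big(\frac1{\sqrt{1-q}}-1\Big)\Big).\tag{14}$$

Substituting this into (4) gives $U<U_{\rm CR}$.

Item 2 follows from Theorem 3(a).

For Item 3, let $L_1=\max(L_0,28^2)$. If $L\ge L_1$, Theorem 3(b) gives $U\le(1+32/\sqrt L)\,C$. If $L<L_1$, then $\mu>\mu_1:=e^{-L_1}\sqrt{1+\lambda}$. Monotonicity in $\mu$, Theorem 3(b) and (11) then give

$$C\ge C(\lambda,\mu_1)\ge\frac{e^{-L_1}\sqrt{1+\lambda}}{2(2+\sqrt\lambda)}\ge\frac{e^{-L_1}}5.\tag{15}$$

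Since $U-C\le\ln(1+e)$, the ratio $U/C$ is bounded by an absolute constant in this range too. Taking $K$ large enough proves both inequalities in Item 3.

Finally, if $C\to\infty$, then $U-C\to0$ by Item 2. If $C\to0$, then $L\to\infty$, because (15) remains valid with any larger constant in place of $L_1$. Item 3 then gives $U/C\to1$. ∎

## 3 Comparison between bounds

**Comparison with the optimized digamma bound.** Before it is relaxed to the closed form (1), the bound of [CR21] is

$$U_0(\lambda,\mu)=\inf_{s>0}\,\big[s\mu+\ln Z(s,\infty,0)\big].$$

Clearly $U\le U_0$. The next result shows that our two corrections also improve on $U_0$, and that they do so in complementary ranges.

**Proposition 10.** *If $\lambda=0$, then $U<U_0$ for every $\mu>0$. For each $\lambda>0$, we have $U<U_0$ for every $\mu>0$ with at most one exception.*

*Proof.* The function $s\mu+\ln Z(s,\infty,0)$ is differentiable. It tends to infinity as $s\to\infty$, and also as $s\to0$ because $d(y)\sim(2\pi ey)^{-1/2}$. It therefore has a minimizer $s$, at which $\mu=-\partial_s\ln Z(s,\infty,0)$. In particular, a given $s$ is a minimizer for at most one $\mu$. Let $w$ denote the weights (3) for this $s$ and $\xi=\infty$.

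If $w(1)<\lambda w(0)$, then $\ell(1)>\ell(0)$. So $m=1$ is admissible, and Lemma 8 gives $Z(s,\infty,1)<Z(s,\infty,0)$.

If $w(1)>\lambda w(0)$, we use a large finite node. By (7), $f(\xi)=1-O(1/\xi)$ and $0\le f'(\xi)\le\xi^{-2}$. Hence $\alpha=2(1-f(\lambda))/\xi+O(\xi^{-2})$ and $\beta=O(\xi^{-2})$. Expanding the three altered weights gives

$$Z(s,\xi,0)-Z(s,\infty,0)=-\frac{2(1-f(\lambda))}\xi\big(w(1)-\lambda w(0)\big)+O(\xi^{-2}),$$

which is negative for large $\xi$.

The remaining case $w(1)=\lambda w(0)$ reads $e^{-s}=\lambda e^{1+\gamma-f(\lambda)}$. It holds for at most one $s$, and for none when $\lambda=0$. ∎

Capacity is non-increasing in $\lambda$, so $U(\lambda',\mu)$ is also an upper bound on $C(\lambda,\mu)$ for each $\lambda'\le\lambda$. Taking $\lambda'=0$ gives a strict improvement on [CR19] at every power.

**Numerical examples.** The table evaluates (4) with the listed parameters, bounding the tail by (5) with $k=\max(m,2)$. The last column is rounded up. These values are not used in any proof.

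| $\lambda$ | $\mu$ | [CR19] | [CR21] | $(e^{-s},\xi,m)$ | Theorem 1 |
|---|---|---|---|---|---|
| 0 | 1 | 0.644 | 0.644 | $(0.77,\,3,\,0)$ | 0.607 |
| 0.1 | 1 | 0.644 | 0.539 | $(0.77,\,4,\,0)$ | 0.523 |
| 1 | 1 | 0.644 | 0.535 | $(0.77,\,\infty,\,2)$ | 0.395 |
| 1 | 0.1 | 0.201 | 0.313 | $(0.55,\,\infty,\,3)$ | 0.072 |

The gain can be arbitrarily large. From (1), $U_{\rm CR}(\lambda,\mu)=\frac12\ln(\lambda+\mu)+o(1)$ as $\lambda+\mu\to\infty$. So along $\mu=\sqrt\lambda\to\infty$, the bounds of both [CR19] and [CR21] diverge. In contrast, $U$ stays bounded, by (8) with $s=1/\mu$ and $J(s)\le1/(s\sqrt{2\pi ea})$.

**Comparison with asymptotic results.** Rescaling $s$ gives $B=\sqrt\mu\,G(a/\mu)$, where

$$G(r)=\min_{1/2\le t\le1}\frac{e^{t(1+r)}\operatorname{erfc}(\sqrt{tr})}{\sqrt{2et}}.$$

The function $G$ is positive and continuous, with $G(0)=1$. Theorem 3(a) thus implies that

$$C(\lambda,\mu)-\tfrac12\ln\mu\longrightarrow\ln G(r)\qquad\text{as }\mu\to\infty\text{ and }\lambda/\mu\to r\in[0,\infty).$$

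This contains the limit of [LM09] and gives the exact constant in the regime of [BV90].

Theorem 3(b) joins the low-power laws into one formula.

- For fixed $\lambda>0$ and $\mu\to0$, we have $x_L\sim L/\ln L$. This gives Li's law $C\sim\mu\ln\ln(1/\mu)$.
- For $\lambda=\mu^c$ with fixed $c>0$ and $\mu\to0$, we have $x_L\to1/c$. This gives $C\sim\min(1,c)\,\mu\ln(1/\mu)$, which agrees with [LSVW11] when $c\ge1$.
- If $L\to\infty$ and $\lambda/L\to\infty$, then $x_L\sim\sqrt{2\lambda L}$ and $C\sim\mu\sqrt{L/(2\lambda)}$. This matches the law proved in [Li23] for the Gaussian optical intensity channel, with noise variance $\lambda$.

We do not claim that $U$ lies below the specialized bounds of [LSVW11, WW14, Li23] at every finite parameter value. By Theorem 2, however, no valid upper bound can improve on $U$ by more than a factor $1+o(1)$ as the capacity tends to zero, or by more than $e^{1-C}$ nats anywhere.
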